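# How many are on none of the lists? Sharp limits for many lists with pairwise dependence and pushed cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population is recorded on $K$ incomplete lists, and the expected number missed by all of them is of order $n$. I study the log-linear model with all pairwise interactions, assuming inclusion odds at most of order $\lambda/K$ with $\lambda\le1$, interaction factors bounded above, and of order $n\lambda^3$ people on exactly three lists. The minimax relative error for the number missed, capped at one, is of order
$$(n\lambda^3)^{-1/2}+\{K/(n\lambda^2)\}^{3/2}.$$
An explicit ratio of two counts attains it. This estimator has an asymptotically exact confidence curve whenever the rate tends to zero and the share missed stays bounded away from zero. For $\lambda=1$, root-$n$ precision thus survives up to $n^{2/3}$ lists, or $n^{4/3}$ nuisance parameters, and no further.

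I then let $s$ cells in unknown positions be pushed arbitrarily, as Hjort (2026) does with two cells for Guatemala. Suppose that $\lambda=1$, that the pairwise model places of order $n$ people on exactly $L$ lists for a fixed $L\ge3$, and that $s=o(K^{L-2})$. Uniformly consistent estimation is then possible if and only if $K=o(n)$ and $s=o(n\log(n/K))$. The lower bounds use models in which some lists exclude one another.

## 1. Three lists can be too few; how many are too many?

Three lists name $R=47{,}803$ people killed in Guatemala. Hjort (2026) estimates the full number by starting from list independence and giving two cells their own multiplicative *push* factors. He selects the cells 001 and 111, obtains a much better fit, and arrives at about 127,000 deaths.

Two other choices fit equally well. Push any two of the cells 001, 110, 111, and maximise the likelihood conditional on $R$. All three of these cells are then fitted exactly. The other four are fitted as a $2\times2$ table, with
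$$\widehat\mu_{010}=19{,}713,\quad \widehat\mu_{011}=848,\quad \widehat\mu_{100}=15{,}905,\quad \widehat\mu_{101}=684 .$$
Depending on which cell is left unpushed, the null cell is estimated by $\widehat\mu_{010}\widehat\mu_{100}/N_{110}$, by $N_{001}\widehat\mu_{010}/\widehat\mu_{011}$, or by $\widehat\mu_{100}\widehat\mu_{011}/N_{111}$. The totals are about 127,000, 195,000 and 82,000.

A natural remedy is to use many more sources, to allow every pair of them to be dependent, and to guard against pushes wherever they occur. But then most cells are empty, and there may be more parameters than people. Can the null cell still be assessed?

The likelihood theory of Sanathanan (1972), Fienberg (1972) and Hjort (2026) keeps the model dimension fixed. Its high-dimensional counterparts for complete data (Haberman, 1977; Portnoy, 1988) need far fewer parameters than observations. Chan, Silverman and Vincent (2021) study existence of estimates and model choice for pairwise models with non-overlapping lists. Dulce Rubio and Kennedy (2024) use an identifying assumption on a chosen subset of lists, and Sun et al. (2020) derive intervals from assumed bounds on dependence. To my knowledge, the attainable precision under a full pairwise model with growing $K$ has not been determined.

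Under the boundedness and overlap conditions of Section 2, Section 3 finds that precision, with an estimator and a confidence curve. Section 4 adds pushes in unknown cells and, under a side condition on their number, finds exactly when consistency is possible. In both cases the null cell remains estimable with more parameters than observations.

## 2. Theory for many lists with an unobserved cell

Each of $N$ individuals falls independently in a cell $A\subseteq\{1,\ldots,K\}$, the set of lists recording that individual, with probability $p_A$. The counts $N_A$ are observed for $A\ne\emptyset$, and their sum is $R=N-N_\emptyset$. Write $\mu_A=Np_A$ and $\nu=\mu_\emptyset$. The pairwise model has cell means
$$
\mu_A^*=\nu\Big(\frac\lambda K\Big)^{|A|}\Theta_A,\qquad
\Theta_A=\prod_{i\in A}\theta_i\prod_{\{i,j\}\subseteq A}\theta_{ij}. \tag{2.1}
$$
Here $\lambda\in(0,1]$ sets the scale of the inclusion odds, and list independence means that all $\theta_{ij}=1$.

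Fix an integer $L\ge3$ and a constant $M\ge2(2L)^L$, and let $K\ge L$. The conditions are
$$
0\le\theta_i,\theta_{ij}\le M,\qquad K^{-L}\sum_{|A|=L}\Theta_A\ge 1/M. \tag{2.2}
$$
The second says that overlaps of order $L$ are not degenerate. If all the $\theta$'s lie between two positive constants, it holds for every $L$, with suitable $M$. Zeros are allowed, so some lists may never overlap.

Let $\mathcal M=\mathcal M(n,K,\lambda,s)$ consist of all $(N,p)$ with $n\le\nu\le2n$ such that, for some $\theta$ obeying (2.2),
$$\mu_A=\mu_A^*\quad\text{for all }|A|\le L,\text{ except in at most }s\text{ non-null cells}.$$
The exceptions are the *pushed* cells, and their means are arbitrary. Cells with more than $L$ lists are left unmodelled. The subclass $\mathcal M^\circ$ makes the same requirement for cells of all sizes. Upper bounds are proved over $\mathcal M$ and lower bounds over $\mathcal M^\circ$, so every theorem holds for both classes.

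Below, $c$ and $C$ are positive constants depending only on $L$ and $M$, and TV is total variation distance. A central quantity is
$$D=n\lambda^2/K,$$
the order of the number of people that an average list shares with exactly one other list.

The first lemma lets us construct lower bounds with Poisson counts.

**Lemma 1.** *Consider two random arrays of cell means, with non-random null entries $\nu_0,\nu_1\in[5n/4,7n/4]$. Suppose that each, with probability at least $0.99$, agrees outside at most $s$ non-null cells with a model (2.1)–(2.2). Let $Q_0,Q_1$ be the laws of the observed table when the counts are independent Poisson given the array. If $\mathrm{TV}(Q_0,Q_1)\le1/2$ and $n$ exceeds an absolute constant, then every estimator satisfies*
$$\sup_{\mathcal M^\circ}P\{|\widehat N-N|>|\nu_1-\nu_0|/64\}\ge1/10 .$$

*Proof.* Put $d=|\nu_1-\nu_0|$. For each real $x$, one of the two laws $\mathrm{Pois}(\nu_i)$ gives probability at least $1/2$ to $\{y:|y-x|>d/64\}$. For $d\ge8\sqrt n$ this follows from Chebyshev's inequality. For $d<8\sqrt n$ it follows because all point probabilities are at most $n^{-1/2}$.

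Now $\widehat N-N=(\widehat N-R)-N_\emptyset$, and under either hypothesis $N_\emptyset$ is $\mathrm{Pois}(\nu_i)$ and independent of the observed table. Integrating against $\min(dQ_0,dQ_1)$ shows that the two error probabilities sum to at least $1/4$.

Given the array $\mu$ and the total $N$, the table is multinomial, with all means multiplied by $N/\sum_A\mu_A$. By Chebyshev's inequality this multinomial belongs to $\mathcal M^\circ$ with probability at least $0.99-49/n$. The supremum is therefore at least $1/8-0.01-49/n$. ∎

The lower bounds start from the following *baseline*. Form $L$ groups of $k=\lfloor K/L\rfloor$ lists. Set $\theta_i=0$ for leftover lists, $\theta_{ij}=0$ within groups, all other $\theta$'s equal to 1, and $\nu_0=3n/2$. Call a cell *transversal* if it uses at most one list from each group and no leftover list. The baseline means are $\mu^0_A=\nu_0(\lambda/K)^{|A|}$ on transversal cells and zero elsewhere. Since $k\ge K/(2L)$, condition (2.2) holds, and it survives small relative changes of the $\theta$'s.

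Random pairwise interactions can move the null cell while leaving all other cells unchanged on average.

**Lemma 2.** *For $0<\delta\le c$ there is a random model (2.1)–(2.2), with means $\mu^0_Ar_A$ and $r_\emptyset=e^\delta$, having the following properties on non-null transversal cells.*

1. *$\mathrm E\,r_A=1$ and $|r_A-1|\le C\delta^{1/L}$. Each $r_A$ takes at most $C$ values, and $r_A=1$ if $|A|=1$.*
2. *The $r_A$ are independent over any family of cells for which the bipartite graph joining each cell to its lists has no cycle.*
3. *If also $\delta\le cD^{-L/2}$, then the law of the observed Poisson table is within $1/2$, in total variation, of its baseline law.*

*Proof.* Multiply $\nu_0$ by $e^\delta$, each $\theta_i$ by $e^{-\delta}$, and each $\theta_{ij}$ by $e^\delta$.

For every set $T$ of at least three groups, fix a cycle through the members of $T$. Give its edges weights of equal absolute value, with product $\exp\{(-1)^{|T|}\delta\}-1$. These weights are $O(\delta^{1/L})$. Draw independent fair signs $z_i^T$, one for each list $i$ and each $T$. If the groups of $i$ and $j$ are joined on this cycle by an edge of weight $\varepsilon$, multiply $\theta_{ij}$ by $1+\varepsilon z_i^Tz_j^T$.

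Let $\tau$ be the set of groups used by a transversal cell $A$. Expand the product of the factors that a given $T$ contributes to $r_A$. Only the empty edge set and the whole cycle have non-zero expectation. The expected product is thus $\exp\{(-1)^{|T|}\delta\}$ if $T\subseteq\tau$, and 1 otherwise. Including the deterministic factors gives
$$\mathrm E\,r_A=\exp\Big\{\delta\sum_{T\subseteq\tau}(-1)^{|T|}\Big\}=1\qquad(\tau\neq\emptyset).$$
The rest of property 1 is immediate.

The variable $r_A$ depends only on the products $z_i^Tz_j^T$ with $i,j\in A$. A cycle-free family can be ordered so that each cell meets the union of its predecessors in at most one list. Its products are then independent of all earlier signs, which proves property 2.

For property 3 we use the second moment method, as Mossel, Neeman and Sly (2015) do for hidden communities in a graph. If $r'$ is built from an independent copy $z'$ of the signs, the chi-squared divergence from the baseline satisfies
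$$1+\chi^2=\mathrm E\exp\Big\{\sum_{A\ne\emptyset}\mu^0_A(r_A-1)(r_A'-1)\Big\}.$$
Expand $r_A-1$ in monomials of the signs. It has mean zero, and is unchanged when all signs with a given superscript are flipped. Every monomial that occurs therefore involves at least two lists.

Consequently, for each $\tau$, the product $(r_A-1)(r_A'-1)$ is a sum of at most $C$ terms with coefficients $O(\delta^{2/L})$. Each term is a product over $i\in A$ of a monomial in $(z_i,z_i')$, and at least two of these monomials are non-constant. Summing over the cells of type $\tau$ turns each monomial into $k$ times its average over the group. The exponent is hence at most
$$C\delta^{2/L}n\lambda^2\sum\bar\xi^{\,2}\le C\delta^{2/L}D\sum k\bar\xi^{\,2},$$
where the sum has at most $C$ terms and each $\bar\xi$ is an average of $k$ independent fair signs.

Since $\mathrm E\exp(tk\bar\xi^2)\le(1-2t)^{-1/2}$ for $0\le t<1/2$, Hölder's inequality gives $1+\chi^2\le(1-C\delta^{2/L}D)^{-1/2}\le2$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

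## 3. The pairwise dependence model

In this section $L=3$ and $s=0$. For any three lists, (2.1) gives
$$\mu_{ijl}\,\mu_i\mu_j\mu_l=\nu\,\mu_{ij}\mu_{il}\mu_{jl}. \tag{3.1}$$
In a sparse table, the empirical versions of both sides are zero for most triples. Following the idea of Mantel and Haenszel (1959), we sum before dividing:
$$
U_1=\sum_{i<j<l}N_{ijl}N_iN_jN_l,\qquad U_2=\sum_{i<j<l}N_{ij}N_{il}N_{jl},
$$
$$
\widehat\nu=U_1/U_2,\qquad \widehat N=R+\widehat\nu, \tag{3.2}
$$
with $\widehat\nu=0$ if $U_2=0$. Here $N_{ij}$, for example, counts those on lists $i$ and $j$ and no others. The estimator needs no knowledge of $n$, $\lambda$ or $M$. For $K=3$ it is Fienberg's (1972) estimator. Put
$$\rho=(n\lambda^3)^{-1/2}+D^{-3/2}.$$

**Theorem 1.** *Let $L=3$ and $s=0$. For all $K\ge3$, all $0<\lambda\le1$, and all $n$ above an absolute constant,*
$$
c\min(1,\rho)\le\inf_{\widetilde N}\,\sup_{\mathcal M}\ \mathrm E\min\Big\{1,\frac{|\widetilde N-N|}{n}\Big\}\le C\min(1,\rho).
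$$
*The estimator (3.2) attains the upper bound.*

The first term of $\rho$ is already present with three lists. The second is the entire price of the $K(K-1)/2$ unknown interactions. When $\lambda=1$, it changes the rate only if $K\gg n^{2/3}$.

*Proof of the upper bound.* We may assume $\rho\le1$, so that $D\ge1$ and $n\lambda^3\ge1$. Put $b_j=n(\lambda/K)^j$. Then $\mu_A\le Cb_{|A|}$ for $|A|\le3$, while $D=Kb_2$ and $b_1\ge D$.

Regard $U_1,U_2$ as multilinear polynomials in the counts, and let $u_1,u_2$ be their values at $\mu$. By (3.1), $u_1=\nu u_2$. For $B=\{i,j,l\}$ we have
$$\mu_{ij}\mu_{il}\mu_{jl}\ge b_2^3\,\Theta_B^2/M^3.$$
Hence (2.2) and the Cauchy–Schwarz inequality give $cD^3\le u_2\le CD^3$.

Let $U$ be either polynomial and $u$ its value at $\mu$. For a set $\mathcal J$ of cells, write $\mu_{\mathcal J}=\prod_{A\in\mathcal J}\mu_A$ and $b_{\mathcal J}=\prod_{A\in\mathcal J}b_{|A|}$, and let $\partial_{\mathcal J}$ be the mixed partial derivative.

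A monomial of degree $h$ counts the ways of selecting one individual from each of $h$ distinct cells. Classify two such selections by the set $\mathcal J$ of cells where they select the same individual. The falling factorials satisfy $(N)_{2h}\le(N)_h^2$, so the term $\mathcal J=\emptyset$ is at most the product of the means. Therefore
$$\mathrm{Var}\,U\le\sum_{\mathcal J\ne\emptyset}\mu_{\mathcal J}\{\partial_{\mathcal J}U(\mu)\}^2. \tag{3.3}$$

If the cells of $\mathcal J$ together use $v$ lists, at most $K^{3-v}$ triples contain them. Thus
$$\partial_{\mathcal J}U(\mu)\le Cu/(K^vb_{\mathcal J}). \tag{3.4}$$
There are at most $K^v$ sets $\mathcal J$ of each shape, so each shape contributes at most $Cu^2/(K^vb_{\mathcal J})$ to (3.3). The possibilities are:

| Polynomial | Shape of $\mathcal J$ | $K^vb_{\mathcal J}$ |
|---|---|---|
| $U_1$ | $j\ge1$ single-list cells | $(n\lambda)^j$ |
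| $U_1$ | the triple and $j\ge0$ single-list cells | $n\lambda^3b_1^j$ |
| $U_2$ | one pair | $n\lambda^2$ |
| $U_2$ | two pairs | $n\lambda^2D$ |
| $U_2$ | three pairs | $D^3$ |

Every entry is at least $\rho^{-2}$. Also $\mathrm E\,U=u\{1+O(1/n)\}$, because $N\ge n$. It follows that $\mathrm E(U/u-1)^2\le C\rho^2$.

In particular $P(U_2<u_2/2)\le C\rho^2$. Outside that event,
$$|\widehat\nu-\nu|\le2\nu\big(|U_1/u_1-1|+|U_2/u_2-1|\big).$$
Since $\widehat N-N=\widehat\nu-N_\emptyset$ and $\mathrm{Var}\,N_\emptyset\le2n$, the upper bound follows.

*Proof of the lower bound.* In the baseline, multiply $\nu_0$, $\theta_i$ and $\theta_{ij}$ by $e^\delta$, $e^{-\delta}$ and $e^\delta$ respectively. Among the observed cells only the triples change, by the factor $e^\delta$, so $1+\chi^2\le\exp(Cn\lambda^3\delta^2)$. Lemma 1 applies with $\delta=c\min\{1,(n\lambda^3)^{-1/2}\}$.

By Lemma 2 it also applies to a random alternative with $\delta=c\min(1,D^{-3/2})$. Each case gives a risk of at least $c\delta$. ∎

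The variance can be estimated without estimating any $\theta$. Define
$$V_j=\sum_AN_A(\partial_AU_j)^2,\qquad
\widehat\sigma^2=\widehat\nu+\widehat\nu^2\Big(\frac{V_1}{U_1^2}+\frac{V_2}{U_2^2}-\frac2{U_2}\Big),$$
with derivatives evaluated at the observed counts. The last term corrects for $V_2$ counting the cubic part of the variance three times. Since $V_2\ge3U_2$, the estimate is positive whenever $U_1U_2>0$.

**Theorem 2.** *Let $L=3$ and $s=0$. Along any sequence of models in $\mathcal M$ with $\rho\to0$ and $p_\emptyset$ bounded away from zero,*
$$(\widehat N-N)/\widehat\sigma\to_d\mathrm N(0,1),$$
*and $cn\rho\le\widehat\sigma\le Cn\rho$ with probability tending to one.*

Thus $\mathrm{cc}(N)=\Gamma_1\{(\widehat N-N)^2/\widehat\sigma^2\}$ is an asymptotically exact confidence curve, where $\Gamma_1$ is the $\chi^2_1$ distribution function. No restriction on $K$ is needed beyond the one required for consistency.

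*Proof.* Until the last step, let the counts be independent $\mathrm{Pois}(\mu_A)$, and put $Z_A=N_A-\mu_A$. Passing to subsequences, we may suppose that either $b_2>1$ throughout or $b_2\le1$ throughout.

*Linearisation.* The expansion $U=\sum_{\mathcal J}\partial_{\mathcal J}U(\mu)\prod_{A\in\mathcal J}Z_A$ is orthogonal, with the variances in (3.3). By the table, all its non-linear parts have variance $o(u^2\rho^2)$, except possibly the cubic part of $U_2$,
$$\Delta=\sum_{i<j<l}Z_{ij}Z_{il}Z_{jl},\qquad \mathrm{Var}\,\Delta=u_2 .$$
If $b_2>1$ this part is negligible too, since $n\lambda^2/D^3=1/(Db_2)\to0$.

Set $a_\emptyset=-1$, and for other cells set
$$a_A=\nu\{\partial_AU_1(\mu)/u_1-\partial_AU_2(\mu)/u_2\}.$$
Then $\widehat\nu-N_\emptyset=W+o_P(n\rho)$, where
$$W=\sum_Aa_AZ_A-\frac{\nu}{u_2}\Delta,\qquad \sigma^2=\mathrm{Var}\,W=\sum_Aa_A^2\mu_A+\frac{\nu^2}{u_2}.$$
Euler's identity for homogeneous polynomials gives
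$$\sum_Aa_A\mu_A=-\nu+4\nu-3\nu=0,\qquad \sum_{|A|=3}a_A\mu_A=\nu. \tag{3.5}$$
The second equation and Cauchy–Schwarz imply $\sum_A a_A^2\mu_A\ge cn^2/(n\lambda^3)$. Together with the table, this shows that $cn\rho\le\sigma\le Cn\rho$.

By (3.4), $|a_A|\le C\lambda^{-|A|}$ for $|A|\le3$, and $a_A=0$ otherwise. So $\max_A|a_A|/\sigma\to0$. In $W/\sigma$, the coefficients of pair cells are at most $C(KD)^{-1/2}$ in absolute value, and that of $\Delta$ is at most $CD^{-3/2}$.

*Normality.* These coefficient bounds also hold for any fixed linear combination of $W/\sigma$, $(R-\mathrm ER)/\sqrt N$ and $Z_\emptyset/\sqrt N$, where $N=\sum_A\mu_A$. Such a combination has bounded variance. The cumulants of its linear part, of each order at least three, tend to zero because the largest coefficient does. This settles the case $b_2>1$.

For $b_2\le1$ we argue as for subgraph counts (Ruciński, 1988), viewing lists as vertices and pair cells as edges. Constants may here depend on the order of the cumulant. Consider a joint cumulant of $j\ge1$ triangle terms and $q$ linear terms, with $j+q\ge3$. It vanishes unless the terms are connected through shared cells and every cell present occurs at least twice.

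In that case, let the union have $v$ vertices and $w$ edges. Adding the triangles one at a time, each new vertex brings two new edges, so
$$2v-3\le w\le(3j+q)/2 .$$
All absolute moments of a pair variable $Z_A$ are $O(b_2)$, so the joint cumulant is $O(b_2^w)$. Since $w\ge v$, all terms of one shape contribute at most
$$CK^vb_2^w\,D^{-3j/2}(KD)^{-q/2}\le CD^{\,v-(3j+q)/2}K^{-q/2}.$$
If $v\ge4$, then $v\le w-1$ and this is $O(1/D)$. If $v=3$, then $3j+q\ge6$, and either $q\ge1$ or $j\ge3$. The bound again tends to zero, as $K\ge D\to\infty$. The three variables are therefore jointly asymptotically normal along subsequences where their covariances converge.

*The variance estimate.* Let $V$ be the statistic belonging to $U$, and let $v_h$ be the variance of the degree-$h$ part of $U$. Since $\partial_AU$ does not involve $N_A$, we have $\mathrm E\,V=\sum_hhv_h$.

For $U_1$, and for $U_2$ when $b_2>1$,
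$$\mathrm E\sum_AN_A\{\partial_AU-\partial_AU(\mu)\}^2=\sum_{h\ge2}hv_h=o(u^2\rho^2).$$
Moreover $\sum_AN_A\{\partial_AU(\mu)\}^2$ has mean $v_1$ and variance at most $v_1\max_A\{\partial_AU(\mu)\}^2=o(u^4\rho^4)$. The triangle inequality gives $V=v_1+o_P(u^2\rho^2)$.

For $U_2$ when $b_2\le1$, each monomial of $V_2$ is supported on one triangle, or on two triangles sharing an edge. Two monomials are independent unless they share an edge. If they do, their union has $3\le v\le6$ vertices and at least $2v-3$ edges. Hence
$$\mathrm{Var}\,V_2\le C\sum_{v=3}^6K^vb_2^{2v-3}\le CD^3(1+D^2/K)^3.$$
This is $o(u_2^4\rho^4)$, since $u_2^2\rho^2\ge cD^3(1+D^2/K)$ and $D^2/K\le D$. In both cases, then, $V_2=v_1+3u_2+o_P(u_2^2\rho^2)$. It follows that $\widehat\sigma/\sigma\to_P1$.

*Return to fixed $N$.* The multinomial table is the Poisson table conditioned on its total. Relative to the Poisson law, its observed part has density
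$$\frac{P\{\mathrm{Pois}(\nu)=N-R\}}{P\{\mathrm{Pois}(N)=N\}}=p_\emptyset^{-1/2}\exp\Big\{-\frac{(R-\mathrm ER)^2}{2\nu}\Big\}+o(1),$$
uniformly in $R$, by the local limit theorem. This density is bounded. The $o_P$ statements above involve only observed counts, so they remain valid.

On the conditioning event, $Z_\emptyset=-(R-\mathrm ER)$. Take a subsequence along which $p_\emptyset$, the bounded ratio $\sqrt N/\sigma$, and the covariances converge. The displayed density shows that the limit law of $W/\sigma$ is obtained by conditioning the Gaussian limit on zero total deviation. By (3.5), $W$ is uncorrelated with the total, so this law is still $\mathrm N(0,1)$. ∎

## 4. Richer models, with pushes in unknown cells

Now let $\lambda=1$, so that $D=n/K$, and allow $s$ pushes. A single push can ruin (3.2). If $s\ge K$, all the single-list cells may be misleading, so we turn to people recorded on $L-2$, $L-1$ or $L$ lists.

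Call the null cell *estimable*, along a sequence of triples $(n,K,s)$, if there are estimators such that
$$\sup_{\mathcal M}P(|\widehat N-N|>\varepsilon n)\to0\quad\text{for every }\varepsilon>0 .$$
These estimators may depend on $n,K,s,L,M$.

**Theorem 3.** *Fix $L\ge3$ and $M\ge2(2L)^L$. Let $\lambda=1$, $n\to\infty$ and $s=o(K^{L-2})$. The null cell is estimable if and only if*
$$K=o(n)\qquad\text{and}\qquad s=o\Big(n\log\frac nK\Big). \tag{4.1}$$

The order of the side condition cannot be improved. Multiply the baseline cells of size $j$ by $\exp\{\delta(L-j)(L-1-j)\}$, with $\delta$ small. The result is a pairwise model with a different null cell and the same cells of sizes $L-1$ and $L$. At most $K^{L-2}$ pushes restore the other observed cells, and Lemma 1 then rules out estimability.

The logarithm in (4.1) comes from polynomial approximation and moment matching. I borrow these methods from work on unseen species by Valiant and Valiant (2011), Orlitsky, Suresh and Wu (2016), and Wu and Yang (2019).

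We first show that coarse sums of cells determine $\nu$, although they do not determine the $\theta_{ij}$. For an array $f$, define the cut norm
$$\|f\|_\square=\max_{L-2\le j\le L}\ \max_{S_1,\ldots,S_j}\Big|\sum f_{\{i_1,\ldots,i_j\}}\Big|,$$
where the $S_a$ are sets of lists and the sum is over distinct $i_1\in S_1,\ldots,i_j\in S_j$.

**Lemma 3.** *Let $\lambda=1$. For each sufficiently small $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon,L,M$, with the following property. If two models (2.1)–(2.2), with $\nu,\nu'\in[n,2n]$, satisfy $\|\mu^*-\mu^{*\prime}\|_\square\le\eta n$, then $|\log(\nu'/\nu)|\le C\varepsilon$.*

*Proof.* Let $x_1,\ldots,x_L$ be independent uniformly chosen lists, and set $\theta_{ii}=0$. For $T\subseteq\{1,\ldots,L\}$ put
$$F_T=\frac\nu n\prod_{a\in T}\theta_{x_a}\prod_{\{a,b\}\subseteq T}\theta_{x_ax_b},$$
and define $F_T'$ likewise. By hypothesis, for $|T|\ge L-2$ and any sets $S_a$,
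$$\Big|\mathrm E\,(F_T-F_T')\prod_{a\in T}1\{x_a\in S_a\}\Big|\le\eta. \tag{4.2}$$

We use the regularity argument of Frieze and Kannan (1999). Given a partition of the lists, average $\theta_i,\theta_i'$ over its classes and $\theta_{ij},\theta_{ij}'$ over pairs of classes. Let the energy be the sum of the mean squares of these four averaged arrays. It is at most $4M^2$.

Start with one class. Whenever refining by two sets $S,S'$ raises the energy by more than $\varepsilon^2$, make that refinement. The process stops with at most $Q=4^{4M^2/\varepsilon^2}$ classes. Let $\bar F_T,\bar F_T'$ be formed from the final averaged arrays.

For any $\phi(x)$ with $|\phi|\le1$ that depends only on the classes of the $x_a$, we claim that
$$|\mathrm E\,\phi(F_T-\bar F_T)|\le C\varepsilon, \tag{4.3}$$
and likewise with primes. To see this, replace the factors by their averages one at a time. When replacing $\theta_{x_ax_b}$, fix the other coordinates. The remaining factors form a product of a bounded non-negative function of $x_a$ and one of $x_b$. Writing these functions as integrals of indicators, it suffices to test against $\phi\,1_S(x_a)1_{S'}(x_b)$.

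This test function is constant on the blocks of the partition refined by $S,S'$. By Cauchy–Schwarz and Pythagoras, its inner product with $\theta-\bar\theta$ is at most the square root of the energy increase, hence at most $\varepsilon$. The factors $\theta_{x_a}$ are handled in the same way, proving (4.3).

Take $\phi=\mathrm{sign}(\bar F_T-\bar F_T')$, which is a signed sum of at most $Q^L$ product indicators. With $\eta=\varepsilon/Q^L$, equations (4.2) and (4.3) give
$$\mathrm E\sum_{|T|\ge L-2}|\bar F_T-\bar F_T'|\le C\varepsilon. \tag{4.4}$$
For the full set $T_0=\{1,\ldots,L\}$, (2.2) and (4.3) give $\mathrm E\bar F_{T_0}\ge1/(2M)$. As $\bar F_{T_0}\le C$, the event $\bar F_{T_0}\ge1/(4M)$ has probability at least $c$.

Choose $x$ in this event for which the sum in (4.4) is at most $C\varepsilon$. All the averaged $\theta$'s are at most $M$, so $\bar F_T\ge c$ for every $T$. Consequently
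$$|\log(\bar F_T'/\bar F_T)|\le C\varepsilon\qquad\text{for }|T|\ge L-2,$$
and all factors of both models are positive at $x$.

The average of $\log(\bar F_T'/\bar F_T)$ over sets of size $j$ has the form $\log(\nu'/\nu)+\alpha j+\beta\binom j2$. This quadratic is $O(\varepsilon)$ at $j=L-2,L-1,L$, and hence also at $j=0$. ∎

*Proof of sufficiency in Theorem 3.* We shall find a function $g$ such that, uniformly over $\mathcal M$,
$$\big\|\big(g(N_A)-\mu_A^*\big)_A\big\|_\square=o_P(n). \tag{4.5}$$
Given this, choose $(\widetilde\nu,\widetilde\theta)$ to minimise that norm over the compact set defined by (2.2) and $n\le\nu\le2n$. The triangle inequality and Lemma 3 give $\widetilde\nu/\nu\to_P1$. Since $N_\emptyset-\nu=O_P(\sqrt n)$, the estimator $R+\widetilde\nu$ is as required.

Only cells with $L-2\le|A|\le L$ enter below. Put $a=\max\{n/K^{L-2},1/\log D\}$. The model means of these cells are at most $Ca$ each and at most $Cn$ in total. The hypotheses give $sa=o(n)$, so we can choose $t$ with
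$$t/a\to\infty,\qquad st=o(n).$$
The cut norm is a maximum over at most $3\cdot2^{LK}$ weighted sums, with weights in $[0,L!]$. Fix $\zeta>0$.

*Case $t>1$.* Take $g(y)=\min(y,\lceil t\rceil)$. The pushed cells contribute at most $Cst=o(n)$ to (4.5). Since $0\le y-g(y)\le y(y-1)/t$, truncation in the unpushed cells has expected total effect at most $\sum\mu_A^2/t\le Cna/t=o(n)$.

A weighted sum of the untruncated, unpushed counts is a sum of independent bounded non-negative contributions from the individuals, with mean at most $Cn$. By Bernstein's inequality, it deviates from its mean by $\zeta n$ with probability at most $2\exp(-c\zeta^2n)$, for $\zeta\le1$. Since $K=o(n)$, a union bound proves (4.5).

*Case $t\le1$.* Let $h=\lceil1/t\rceil$, so that $h=o(\log D)$ and $ha\to0$. Take
$$g(y)=\frac{1-\binom hy(-2)^y}{2h+1}.$$
In terms of the Laguerre polynomial $\mathsf L_h$, its Poisson mean is
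$$G(x)=\mathrm E\,g(\mathrm{Pois}(x))=\frac{1-e^{-x}\mathsf L_h(2x)}{2h+1}.$$
The inequality $|\mathsf L_h(z)|\le e^{z/2}$ for $z\ge0$ (Szegő, 1975, Section 7.21) gives $0\le G\le t$. So each pushed cell contributes at most $Ct$ to $\sum_A|G(\mu_A)-\mu_A^*|$.

The Taylor coefficients of $e^{-x}\mathsf L_h(2x)$ are dominated by those of $e^{(2h+1)x}$, and its linear term is $-(2h+1)x$. Hence $|G(x)-x|\le Chx^2$ for $hx\le1$, and the unpushed cells contribute at most $Chan=o(n)$.

Also $|g|\le3^h=D^{o(1)}$, and $\mathrm{TV}\{\mathrm{Bin}(N,p),\mathrm{Pois}(Np)\}\le p$ (Barbour and Hall, 1984). Passing from Poisson to binomial means thus costs at most $2\cdot3^h=o(n)$ in total. Altogether,
$$\sum_A|\mathrm E\,g(N_A)-\mu_A^*|=o(n).$$

For the fluctuations, write $g=g_1-g_2$, with each $g_i$ non-decreasing, zero at zero, and bounded by $3^h$. Multinomial counts are negatively associated, so sums of non-decreasing functions of distinct counts obey the same exponential moment bounds as independent sums (Dubhashi and Ranjan, 1998).

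Each weighted sum of the $g_i(N_A)$ has terms in $[0,C3^h]$ and mean at most $C3^h(n+s)$. Eventually $s\le n\log D$. For $\zeta\le1$, Bernstein's inequality therefore bounds the probability of a deviation $\zeta n$ by
$$2\exp\{-c\zeta^2n/(9^h\log D)\}=2\exp\{-c\zeta^2KD^{1-o(1)}\}.$$
A union bound again proves (4.5). ∎

*Proof of necessity in Theorem 3.* If $D$ is bounded along a subsequence, Lemmas 1 and 2 apply with a fixed $\delta>0$, and the null cell is not estimable. It remains to treat a subsequence with
$$D\to\infty,\qquad s\ge\kappa n\log D,$$
for some $\kappa>0$. We again use Lemma 2 with fixed $\delta$, now spending the pushes on concealing the random signs.

Let $\varepsilon=C\delta^{1/L}\le1/2$ bound $|r_A-1|$. Let $\mathcal R_A$ consist of the possible values of $r_A$ together with 1, and let $J=J(L)$ bound its size.

*Constructing the pushes.* Put $h=\lceil3\log D\rceil$. Let $y_0,\ldots,y_h$ be the points $\cos(i\pi/h)$ mapped affinely onto $[0,h/20]$, with Lagrange basis polynomials $\ell_0,\ldots,\ell_h$.

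Duffin and Schaeffer (1941) showed that a polynomial of degree at most $h$, bounded in absolute value by 1 at the points $\cos(i\pi/h)$, has derivative bounded by $h^2$ on $[-1,1]$. Thus
$$\sum_i|\ell_i'(x)|\le40h\qquad(0\le x\le h/20). \tag{4.6}$$

For a non-null transversal cell $A$, write $m=\mu_A^0$ and $\pi_A=40Jh\varepsilon m$. If $\pi_A\ge1$, give this cell mean $m$ under both hypotheses, using at most one push. Eventually all single-list cells are of this kind.

If $\pi_A<1$, then $m<1/(40Jh\varepsilon)$, so eventually $2m\le h/20$. By (4.6) there is a probability vector $(q_i)$ such that
$$\pi_Aq_i\ge\max_{r\in\mathcal R_A}|\ell_i(rm)-\ell_i(m)|.$$
For $r\in\mathcal R_A$, define a distribution $\Pi_r$ for the cell mean. It puts mass $1-\pi_A$ at $rm$, and additional mass
$$\pi_Aq_i-(1-\pi_A)\{\ell_i(rm)-\ell_i(m)\}$$
at each $y_i$. The masses are non-negative, and sum to one because $\sum_i\ell_i=1$.

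Under the first hypothesis, start from the baseline and draw these cell means independently from $\Pi_1$. Under the second, start from the model of Lemma 2 and, given the signs, draw them independently from $\Pi_{r_A}$. The null means are $\nu_0$ and $e^\delta\nu_0$.

Under either hypothesis, the number of pushes is dominated by a sum of independent Bernoulli variables with total mean at most $\sum_A\pi_A\le C\varepsilon hn$. Fix $\delta$ so small that this is at most $\frac12\kappa n\log D$. There are then at most $s$ pushes with probability tending to one.

*Comparing single cells.* For a cell with $\pi_A<1$, let $P_r$ be the Poisson mixture over $\Pi_r$. For a set $E$ of integers put
$$f(x)=P\{\mathrm{Pois}(x)\in E\},\qquad \xi(x)=f(x)-\sum_if(y_i)\ell_i(x).$$
By construction,
$$P_r(E)-P_1(E)=(1-\pi_A)\{\xi(rm)-\xi(m)\}.$$
The function $\xi$ has $h+1$ zeros, and $|\xi^{(h+1)}|=|f^{(h+1)}|\le2^{h+1}$. Rolle's theorem and the interpolation remainder formula give, for $j=1,2$ and large $h$,
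$$|\xi^{(j)}(x)|\le\frac{2^{h+1}(h/20)^{h+1-j}}{(h+1-j)!}\le40(e/10)^h\le D^{-3}$$
on $[0,h/20]$. Since $\mathrm E\,r_A=1$, Taylor's formula yields
$$\mathrm{TV}(P_r,P_1)\le mD^{-3},\qquad \mathrm{TV}(\mathrm E\,P_{r_A},P_1)\le m^2D^{-3}. \tag{4.7}$$

*Comparing tables.* Consider an auxiliary experiment, identical to the second hypothesis except that the $r_A$ are drawn independently from their marginal laws. By the second bound in (4.7), its observed table is within
$$D^{-3}\sum_{|A|\ge2}(\mu_A^0)^2\le CD^{-3}n^2/K^2=C/D$$
of that under the first hypothesis.

By the first bound in (4.7), the laws $P_r$, $r\in\mathcal R_A$, have a common component of mass at least $1-\eta_A$, where $\eta_A=JmD^{-3}$. We may therefore write
$$P_r=(1-\eta_A)H+\eta_AH_r$$
for probability laws $H$ and $H_r$. Generate the counts by independently marking each such cell with probability $\eta_A$, and drawing from $H_{r_A}$ if it is marked and from $H$ otherwise.

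If the graph joining marked cells to their lists has no cycle, property 2 of Lemma 2 shows that the second hypothesis and the auxiliary experiment give the same conditional law. For two distinct lists $i,i'$,
$$\sum_{A\ni i,i'}\eta_A\le CnK^{-2}D^{-3}.$$
The expected number of cycles through $j\ge2$ lists is hence at most $K^j(CnK^{-2}D^{-3})^j=(CD^{-2})^j$. The sum over $j$ tends to zero.

The observed tables under the two hypotheses are thus at total variation distance $o(1)$, while their null means differ by a fixed multiple of $n$. Lemma 1 completes the proof. ∎

## 5. Concluding remarks

*Guatemala.* Theorem 3 does not choose among the three totals of Section 1. It shows that, with many lists and its stated assumptions, the total can be estimated without locating the pushes. Some structural assumption remains indispensable, since a push on the null cell itself can never be detected.

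*Exclusive lists.* The lower bounds use groups of mutually exclusive lists, which keep everyone off more than $L$ lists. If (2.1) holds in every cell and all $\theta_{ij}$ are bounded away from zero, the higher overlaps carry extra information. I have not determined the minimax rate for that smaller class.

*Rates and computation with pushes.* The estimator (3.2) takes $O(K^3)$ operations once the counts are tabulated. The estimator of Section 4 requires the order of magnitude $n$ and an optimisation for which I give no efficient algorithm. Exact rates and confidence curves in the presence of pushes remain open.

*Higher interactions.* For interactions up to order $d$, identity (3.1) has an analogue equating the products over the odd and even subsets of $d+1$ lists. This suggests an analogue of (3.2), whose optimality for $d\ge3$ I have not established.

## References

Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, **95**, 473–480.

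Chan, L., Silverman, B.W. and Vincent, K. (2021). Multiple systems estimation for sparse capture data: Inferential challenges when there are non-overlapping lists. *Journal of the American Statistical Association*, **116**, 1297–1306.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: A study in negative dependence. *Random Structures and Algorithms*, **13**, 99–124.

Duffin, R.J. and Schaeffer, A.C. (1941). A refinement of an inequality of the brothers Markoff. *Transactions of the American Mathematical Society*, **50**, 517–528.

Dulce Rubio, M. and Kennedy, E.H. (2024). Population size estimation with many lists and heterogeneity: A conditional log-linear model among the unobserved. arXiv:2407.03539.

Fienberg, S.E. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. *Biometrika*, **59**, 591–603.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, **19**, 175–220.

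Haberman, S.J. (1977). Log-linear models and frequency tables with small expected cell counts. *Annals of Statistics*, **5**, 1148–1169.

Hjort, N.L. (2026). Counting the uncounted: How many were killed in Guatemala, 1978–1995? arXiv:2606.06571.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*, **22**, 719–748.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, **162**, 431–461.

Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, **113**, 13283–13288.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, **16**, 356–366.

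Ruciński, A. (1988). When are small subgraphs of a random graph normally distributed? *Probability Theory and Related Fields*, **78**, 1–10.

Sanathanan, L. (1972). Estimating the size of a multinomial population. *Annals of Mathematical Statistics*, **43**, 142–152.

Sun, J., Van Baelen, L., Plettinckx, E. and Crawford, F.W. (2020). Dependence-robust confidence intervals for capture-recapture surveys. arXiv:2008.00127.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 685–694.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, **47**, 857–883.
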